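# WITH BOREL NONLINEARITIES AND WEAKLY DEPENDENT INPUTS, THE DYNAMICS OF A TWO-CHANNEL SYSTEM ARE IDENTIFIABLE AT THE RATE log log n / log n AND NO FASTER

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weighting sequences of two parallel Hammerstein channels are estimated from $n$ observations. The input pairs are i.i.d., and the inputs and noises have finite variances. The nonlinearities are Borel functions of at most linear growth, each correlated with its own input. The joint input density may differ from the product of its marginals by a factor between $e^{-\delta}$ and $e^{\delta}$. For $\delta=0$ the minimax error is of order $n^{-1/2}$. For every sufficiently small fixed $\delta>0$, its exact order is shown to be $\delta\log\log n/\log n$. No estimate has a faster rate in probability at every fixed system of the class. For bounded outputs the exact order is $\delta/\log n$, even without noise. If $\delta$ is large compared with the required correlations, uniform consistency is impossible. For known orders and small $\delta$, a divisibility condition on the denominators of the two transfer functions decides whether the rate $n^{-1/2}$ is locally restored, at any lag where the channels differ.

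## 1. Introduction

This paper concerns the discrete-time system

$$Y_t=\sum_{j=0}^\infty g_j\,[m_1(U_{t-j})+\eta_{t-j}]+\sum_{j=0}^\infty h_j\,[m_2(V_{t-j})+\xi_{t-j}]+\varepsilon_t ,\qquad g_0=h_0=1. \tag{1}$$

Each of its two branches passes an input through a memoryless nonlinearity and then through a stable linear filter. Only $(U_t,V_t;Y_t)$, $t=1,\dots,n$, are measured. The problem is to recover the weighting sequences $\{g_j\}$ and $\{h_j\}$.

Greblicki and Pawlak [6] studied (1) for Borel nonlinearities of at most linear growth. They estimated $m_1(u)+m_2(v)$ for dependent inputs. Their Theorem 1, which recovers the linear subsystems by correlation, requires $U_t$ and $V_t$ to be independent. We determine how far that theorem extends when independence is relaxed and the nonlinearities are still only Borel.

Dependent inputs are usually handled through smoothness. See [7] for block-oriented systems, Stone [15], Wahl [17] and Ferrere, Gamboa and Loubes [4] for additive regression, and Robinson [14] for the partially linear model. The structure-agnostic bounds of [1, 9] replace smoothness by the accuracy of auxiliary estimates, which cannot be guaranteed over a Borel class. The closest negative result is that of Ritov and Bickel [12]: without smoothness, no polynomial rate is possible for the slope of a partially linear model. Robins and Ritov [13] developed this theme. We know of no matching upper and lower bounds in this regime.

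Here such bounds are given for (1). Let $\delta$ bound the absolute logarithm of the ratio of the joint input density to the product of its marginals, and put

$$\ell(x)=\frac{\log\log(x+16)}{\log(x+16)} .$$

Under the assumptions of Section 2, and for all $\delta$ below a constant, the minimax error is of order

$$n^{-1/2}+\delta\,\ell(n\delta^2).$$

The correlation method has a bias of order $\delta$. Thus the bias can be removed uniformly with no smoothness at all, but only at a logarithmic speed. We also find when knowledge of the orders restores the parametric rate locally.

Several ideas are borrowed. Hiding a variable in rapid oscillations goes back to [12, 13]. The fact that tails can reveal a shift in spite of a bounded distortion of the density is used by Howard and Pimentel [8], and by Ma et al. [10] for a Gaussian mean. Extrapolation of Fourier transforms appears in Meister [11], and a cross-multiplied criterion that cancels an unknown noise appears in Gassiat, Le Corff and Lehéricy [5]. The comparison of Gaussian mixtures through moments and quadrature follows Cai and Low [3] and Wu and Yang [18].

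## 2. Identification Algorithms

The sequences $\{(U_t,V_t)\}$, $\{\eta_t\}$, $\{\xi_t\}$, $\{\varepsilon_t\}$ are i.i.d. and independent of one another. The noises have zero mean and unknown distributions. The weighting sequences come from asymptotically stable state equations.

We fix arbitrary marginal densities $f_1,f_2$ of $U,V$ with $EU^2+EV^2<\infty$. Let $s_1(u)$ be $+1$ above a median of $U$ and $-1$ elsewhere, and let

$$d_1=\operatorname{cov}(s_1(U),U)=E|U-\operatorname{med}U|.$$

Define $s_2,d_2$ likewise for $V$, and put $d=\min(d_1,d_2)$. Fix $L\ge4$ and $0<a\le d/2$. These two restrictions only make room for our examples.

The class $\mathcal S(\delta)$ consists of the systems for which

$$|m_1(x)|,\,|m_2(x)|\le L(1+|x|),\qquad \sum_j|g_j|,\ \sum_j|h_j|,\ E\eta_t^2,\ E\xi_t^2,\ E\varepsilon_t^2\le L, \tag{2}$$

$$|\alpha|,\,|\beta|\ge a,\qquad\text{where }\ \alpha=\operatorname{cov}(m_1(U),U),\quad \beta=\operatorname{cov}(m_2(V),V), \tag{3}$$

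and for which the joint density $f$ has marginals $f_1,f_2$ and satisfies

$$e^{-\delta}f_1(u)f_2(v)\le f(u,v)\le e^{\delta}f_1(u)f_2(v). \tag{4}$$

For $\delta=0$ these are uniform versions of the assumptions of [6, Theorem 1]. The subclass on which $|Y_t|\le L$ almost surely is denoted by $\mathcal S_b(\delta)$.

Fix a lag $i\ge1$, let $n\ge 2i$, and put

$$\mathcal R_n(\mathcal S)=\inf_{\hat g_i}\ \sup_{\mathcal S}\ E|\hat g_i-g_i| .$$

All results for $h_i$ follow by symmetry. The letters $c,C$ denote positive constants depending only on $f_1,f_2,L,a,i$.

With $\alpha'=\operatorname{cov}(m_2(V),U)$ and $\alpha+\alpha'\neq0$, the correlation estimate of [6] tends to

$$g_i+(h_i-g_i)\,\frac{\alpha'}{\alpha+\alpha'} .$$

Its bias is of order $\delta$ when, for instance, $g_i\ne h_i$, $m_1=s_1$, $m_2=s_2$ and $f=f_1f_2(1+\delta s_1s_2/2)$.

To do better, consider for a trial value $\theta\in[-L,L]$ the signal

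$$T_t(\theta)=Y_{t+i}-\theta Y_t=Z_t(\theta)+N_t(\theta), \tag{5}$$

where

$$Z_t(\theta)=(g_i-\theta)m_1(U_t)+(h_i-\theta)m_2(V_t).$$

The remainder $N_t(\theta)$ is independent of $(U_t,V_t)$. If $\theta=g_i$, then $Z_t$ is a function of $V_t$. Weighting by $e^{\lambda Z_t}$ then moves the mean of $U_t$ by only $O(\delta)$, however large $\lambda$ is. An error in $\theta$, on the other hand, is magnified $\lambda$ times. Both algorithms rest on this observation.

Choose $R\ge1$ so that $P(|U|>R)\le1/4$ and so that conditioning on $|U|\le R$ changes $\operatorname{cov}(m_1(U),U)$ by at most $a/2$. Require the same for $V$ and $m_2$. By (2) and dominated convergence, one $R$ serves the whole class. Let $I_t$ be the indicator of $\{|U_t|\le R,\ |V_t|\le R\}$. Then $EI_t\ge1/2$, and $|Z_t(\theta)|\le B:=4L^2(1+R)$ when $I_t=1$.

Let $\bar U$ be the average of those $U_t$ for which $I_t=1$, with the convention $0/0=0$. For complex $z$ define

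$$\hat F_l(\theta,z)=\frac1{n-i}\sum_{t=1}^{n-i}I_t\,(U_t-\bar U)^l\,e^{zT_t(\theta)},\qquad l=0,1 .$$

For bounded outputs we use

$$\check g_i=\arg\min_{|\theta|\le L}\ \max_{0\le\lambda\le c_0\log n}\ \left|\frac{\hat F_1(\theta,\lambda)}{\hat F_0(\theta,\lambda)}\right| , \tag{6}$$

where $c_0$ is a small constant.

In general exponential moments need not exist, and we work on the imaginary axis. Choose $r\in(0,1]$ with $rE|N_t(\theta)|\le1/2$ throughout the class. With $\iota=\sqrt{-1}$, write

$$\|\Psi\|^2=\frac1{2r}\int_{-r}^r|\Psi(\iota\omega)|^2\,d\omega,\qquad \tilde\mu(z)=\int e^{zx}\mu(dx).$$

Let $\mathcal M$ be the set of pairs $(\mu_0,\mu_1)$ in which $\mu_0$ is a probability measure on $[-B,B]$ and $\mu_1$ is a signed measure with $|\mu_1|\le4R\delta\,\mu_0$. The second estimate is

$$\hat g_i=\arg\min_{|\theta|\le L}\ \min_{(\mu_0,\mu_1)\in\mathcal M}\ \big\|\hat F_1(\theta,\cdot)\,\tilde\mu_0-\hat F_0(\theta,\cdot)\,\tilde\mu_1\big\| . \tag{7}$$

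The inner problem is convex, and its minimum is attained by weak compactness. Both criteria are continuous in $\theta$, and we take the smallest minimizer. Estimate (7) uses the bound $\delta$, while (6) does not.

## 3. Convergence of the Identification Algorithms

**Theorem 1** *There is $\delta_0\in(0,1]$, depending only on $f_1,f_2,L,a,i$, such that the following hold for $0\le\delta\le\delta_0$.*

*(a) On $\mathcal S(\delta)$, estimate (7) satisfies*
$$E|\hat g_i-g_i|\le C\,[\,n^{-1/2}+\delta\,\ell(n\delta^2)\,].$$

*(b) On $\mathcal S_b(\delta)$, estimate (6) with a suitable $c_0$ satisfies*
$$E|\check g_i-g_i|\le C\,[\,n^{-1/3}+\delta/\log n\,].$$

**Remark 1** Neither algorithm estimates $m_1$, $m_2$, $f$ or a noise distribution. None of these is assumed to be continuous anywhere.

Three lemmas precede the proof. Let $E^*$ denote expectation given $I_0=1$, and drop the time index $0$. Put $\psi=U-E^*U$ and

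$$M_l(\theta,z)=E^*\{\psi^le^{zZ(\theta)}\},\qquad F_l(\theta,z)=E\{I\psi^le^{zT(\theta)}\}.$$

By (5), whenever $F_l$ exists,

$$F_l=\kappa M_l,\qquad \kappa(\theta,z)=EI\cdot Ee^{zN(\theta)}. \tag{8}$$

The choice of $r$ gives $|\kappa(\theta,\iota\omega)|\ge1/4$ for $|\omega|\le r$.

By (4), the density of $U$ given $V$ and $I=1$ is at least $e^{-2\delta}$ times the density of $U$ given $|U|\le R$. Hence all these laws and their mixtures are within $2\delta$ of one another in total variation. Therefore

$$|E^*\{\varphi(U)\mid V\}-E^*\varphi(U)|\le4\delta\sup_{|u|\le R}|\varphi(u)|,\qquad |E^*\{\psi\mid V\}|\le4R\delta. \tag{9}$$

For the same reason, $\alpha^*=E^*\{\psi\, m_1(U)\}$ satisfies $|\alpha^*|\ge a/2-C\delta\ge a/4$ if $\delta_0$ is small.

**Lemma 1** *There is a constant $x_0>0$ such that, for $\delta\le\delta_0$, $|\theta|\le L$ and every $\Lambda>0$,*
$$\min\{\Lambda|g_i-\theta|,\,x_0\}\le C\Big(\delta+\max_{0\le\lambda\le\Lambda}\Big|\frac{M_1(\theta,\lambda)}{M_0(\theta,\lambda)}\Big|\Big).$$

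*Proof.* Let $x=\lambda(g_i-\theta)$ and suppose $|x|\le1$. By (9) and Taylor's formula, uniformly in $V$,

$$\frac{E^*\{\psi e^{xm_1(U)}\mid V\}}{E^*\{e^{xm_1(U)}\mid V\}}=\alpha^*x+O(x^2+\delta).$$

The ratio $M_1/M_0$ is an average of the left side with the positive weight $e^{\lambda(h_i-\theta)m_2(V)}E^*\{e^{xm_1(U)}\mid V\}$. It therefore obeys the same expansion. For a small enough $x_0$, this gives $|M_1/M_0|\ge a|x|/8-C\delta$ when $|x|\le x_0$. Now take $\lambda$ with $|x|=\min\{\Lambda|g_i-\theta|,x_0\}$. □

**Lemma 2** *The variable $e_n=\sum_{l=0,1}\sup_{|\theta|\le L}\|\hat F_l(\theta,\cdot)-F_l(\theta,\cdot)\|$ satisfies $Ee_n\le Cn^{-1/2}$.*

*Proof.* Since $E(\bar U-E^*U)^2\le C/n$, we may replace $\bar U$ by $E^*U$. Put $w_s=(U_s,V_s,\eta_s,\xi_s,\varepsilon_s)$. Then $Y_t=\sum_sy_{t-s}(w_s)$, where $y_j=0$ for $j<0$ and the $L_2$ norms of the $y_j(w_0)$ have sum at most $C$.

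Let a prime indicate that $w_s$ is replaced by an independent copy. The Efron–Stein inequality [2] bounds the variance of a square integrable function $\Psi$ of the $w_s$ by $\frac12\sum_sE|\Psi-\Psi'|^2$. Consequently, if $E|\Psi_t-\Psi_t'|^2\le q_{t-s}^2$ with $q_j\geq0$, then

$$\operatorname{var}\Big(\frac1n\sum_{t=1}^n\Psi_t\Big)\le\frac1n\Big(\sum_jq_j\Big)^2. \tag{10}$$

For $\Psi_t=I_t(U_t-E^*U)^le^{\iota\omega T_t}$ with $|\omega|\le r$, we have

$$|\Psi_t-\Psi'_t|\le C(1_{s=t}+|T_t-T_t'|),$$

so that $\sum q_j\le C$. The derivative of $\Psi_t$ in $\theta$ is $-\iota\omega Y_t\Psi_t$. Its change is at most

$$C|y_{t-s}(w_s)|+C|y_{t-s}(w_s')|+C\,|Y_t-y_{t-s}(w_s)|\,(1_{s=t}+|T_t-T_t'|).$$

The last two factors are independent, because $T_t-T'_t$ depends only on $w_s,w_s'$. So again $\sum q_j\le C$.

The supremum of a function of $\theta$ is at most its modulus at $0$ plus the integral of the modulus of its derivative. Hence (10) gives $E\sup_\theta|\hat F_l-F_l|^2\le C/n$ for each $\omega$. Integration in $\omega$ ends the proof. □

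**Lemma 3** *Let $D$ be an entire function with $|D^{(l)}(0)|\le\gamma b^l$ for all $l\ge0$, where $b\ge1$. For every integer $K\ge100b$ and $0\le\lambda\le\Lambda:=rK/(100b)$,*
$$e^{b\lambda}|D(\lambda)|\le K^K\|D\|+2^{-K}\gamma .$$

*Proof.* The Taylor polynomial $p$ of $D$ of degree $K-1$ satisfies

$$|D(z)-p(z)|\le\gamma(b|z|)^Ke^{b|z|}/K!.$$

The Legendre polynomial of degree $j$ equals $\pi^{-1}\int_0^\pi(z+\sqrt{z^2-1}\cos\phi)^jd\phi$ (see [16]), so its modulus is at most $(1+2|z|)^j$. Expand $x\mapsto p(\iota rx)$ in these polynomials. The Schwarz inequality, $\sum_{j<K}(2j+1)=K^2$ and $\Lambda\ge r$ give $|p(\lambda)|\le K(3\Lambda/r)^K\|p\|$. Thus

$$e^{b\lambda}|D(\lambda)|\le Ke^{b\Lambda}\Big(\frac{3\Lambda}r\Big)^K\|D\|+\gamma(K+1)e^{2b\Lambda}\frac{(3b\Lambda)^K}{K!}.$$

It remains to use $b\Lambda\le K/100$, $\Lambda/r\le K/100$ and $K!\ge(K/e)^K$. □

**Proof of Theorem 1.** (a) At $\theta=g_i$, the variable $Z$ is a function of $V$. By (9), the measures

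$$\mu_0(dx)=E^*1_{\{Z\in dx\}},\qquad \mu_1(dx)=E^*\{\psi1_{\{Z\in dx\}}\}$$

form a pair in $\mathcal M$. By (8), they make $F_1\tilde\mu_0-F_0\tilde\mu_1$ vanish. So the minimum in (7) is at most $Ce_n$.

Now let $(\theta,\mu_0,\mu_1)$ be the minimizer, regarded as fixed in the expectations below. Put $\Delta=g_i-\theta$ and

$$D=M_1(\theta,\cdot)\,\tilde\mu_0-M_0(\theta,\cdot)\,\tilde\mu_1 .$$

From (8) and $|\kappa|\ge1/4$ we get $\|D\|\le Ce_n$. Moreover,

$$D^{(l)}(0)=\int E^*\{\psi\,(Z+x)^l\}\,\mu_0(dx)-\int E^*(Z+x)^l\,\mu_1(dx).$$

The second integral is at most $4R\delta(2B)^l$ in modulus. In the first, replace $Z$ by $Z-\Delta m_1(U)$, which is a function of $V$ bounded by $B$. This costs at most $Cl(2B)^{l-1}|\Delta|$, and by (9) what remains is at most $4R\delta(2B)^l$. Hence Lemma 3 applies with $b=4B$ and $\gamma=C(\delta+|\Delta|)$.

For $\lambda\geq0$ we have $M_0\tilde\mu_0\ge e^{-2B\lambda}$ and $|\tilde\mu_1/\tilde\mu_0|\le4R\delta$. Therefore, for $K\ge400B$ and $0\le\lambda\le\Lambda=rK/(400B)$,

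$$|M_1/M_0|\le4R\delta+e^{2B\lambda}|D(\lambda)|\le C(\delta+K^Ke_n+2^{-K}|\Delta|).$$

Insert this in Lemma 1. Since $|\Delta|\le2L$, the term $2^{-K}|\Delta|$ is absorbed by the left side once $K$ is at least a constant $K_0$. Thus

$$\min\{\Lambda|\Delta|,\,x_0\}\le C_1(\delta+K^Ke_n),\qquad K\ge K_0. \tag{11}$$

Choose $\delta_0$ with $C_1\delta_0\le x_0/2$. If the minimum in (11) equals $x_0$, then $K^Ke_n\ge c$, and so $|\Delta|\le 2L\le CK^Ke_n$. In either case $|\Delta|\le C(\delta/K+K^Ke_n)$. By Lemma 2,

$$E|\hat g_i-g_i|\le C\,(\delta/K+K^Kn^{-1/2}),\qquad K\ge K_0 .$$

If $n\delta^2<K_0^{2K_0+2}$, take $K=K_0$, which gives $Cn^{-1/2}$. Otherwise take the largest $K$ with $K^{2K+2}\le n\delta^2$. Then $K^Kn^{-1/2}\le\delta/K\le C\delta\,\ell(n\delta^2)$.

(b) Let $\Lambda=c_0\log n$. Expand $e^{\lambda T_t(\theta)}$ in the monomials $Y_t^jY_{t+i}^k$. Since $|Y_t|\le L$, inequality (10) bounds the mean error of each resulting empirical moment by $C(2L)^{j+k}n^{-1/2}$. Summation gives

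$$E\sup_{|\theta|\le L,\ 0\le\lambda\le\Lambda}|\hat F_l-F_l|\le Ce^{C\Lambda}n^{-1/2}.$$

Also $F_0\ge e^{-C\Lambda}/2$, $|\hat F_1/\hat F_0|\le2R$, and by (8)

$$\frac{\hat F_1}{\hat F_0}-\frac{M_1}{M_0}=\frac1{F_0}\Big[(\hat F_1-F_1)-\frac{\hat F_1}{\hat F_0}(\hat F_0-F_0)\Big].$$

For small $c_0$, the supremum $e_n'$ of the modulus of this difference therefore has $Ee'_n\le Cn^{-1/3}$.

At $\theta=g_i$, (9) gives $|M_1/M_0|\le4R\delta$. So at $\theta=\check g_i$ we have $|M_1/M_0|\le4R\delta+2e_n'$ on $[0,\Lambda]$. Lemma 1 yields (11) with $e'_n$ in place of $K^Ke_n$. As before, $|\check g_i-g_i|\le C(\delta/\Lambda+e_n')$. □

## 4. Lower Bounds

We now show that no algorithm improves on these rates.

**Theorem 2** *(a) For $0\le\delta\le1$,*
$$\mathcal R_n(\mathcal S(\delta))\ge c\,[\,n^{-1/2}+\delta\,\ell(n\delta^2)\,].$$
*This holds even if it is known that $\eta_t=\xi_t=0$, that $\varepsilon_t$ is standard normal, and that the second channel is memoryless.*

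*(b) For $0\le\delta\le1$, $\ \mathcal R_n(\mathcal S_b(\delta))\ge c\,\delta/\log n$, even if all noises are known to vanish.*

*(c) If $a\le d/16$ and $\delta\ge24a/d$, then $\mathcal R_n(\mathcal S(\delta))\ge1/2$ for every $n$.*

The limit statements of [6] refer to one system that does not change with $n$. The next theorem is of that kind.

**Theorem 3** *Let $0<\delta\le1$, and let $\epsilon_n>0$ tend to zero. For every sequence of estimates there is a system in $\mathcal S(\delta)$ such that*
$$P\{|\hat g_i-g_i|\ge\epsilon_n\,\ell(n)\}\ge1/8\qquad\text{for infinitely many }n.$$

**Remark 2** Theorems 1 and 2 together give, with constants independent of $n$ and $\delta$,

$$\mathcal R_n(\mathcal S(\delta))\asymp n^{-1/2}+\delta\,\ell(n\delta^2)\qquad\text{for }0\le\delta\le\delta_0,$$

$$\mathcal R_n(\mathcal S_b(\delta))\asymp\delta/\log n\qquad\text{for }n^{-1/4}\le\delta\le\delta_0 .$$

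By Theorem 2(c), the restriction to small $\delta$ cannot be dropped in general.

The proofs use systems with randomized nonlinearities. Let $X,X'$ take finitely many values, and let $(U,V,X,X')$ have the density

$$f_1(u)\pi_1(x|u)\cdot f_2(v)\pi_2(x'|v)\cdot\varrho(u,x;v,x'), \tag{12}$$

where $f_1\pi_1$ and $f_2\pi_2$ are the densities of $(U,X)$ and $(V,X')$. Suppose that $\pi_1,\pi_2,\varrho$ are step functions of $u$ and $v$, that is, they depend on each only through a finite partition of the line into intervals. Null intervals are ignored. Put i.i.d. copies of $(U,V,X,X')$ into (1) in place of $(U,V,m_1(U),m_2(V))$. We call the result an *ideal system*.

**Lemma 4** *For every $n$ and $\epsilon>0$, the law of the sample of an ideal system is within $\epsilon$, in total variation, of a mixture of sample laws of systems (1) with the same linear parts and noises. Each system in the mixture has the following properties.*

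*(i) $m_1,m_2$ are step functions with $\pi_1(m_1(u)|u)>0$ and $\pi_2(m_2(v)|v)>0$.*

*(ii) Its input density is $f_1(u)f_2(v)\varrho(u,m_1(u);v,m_2(v))$, with marginals $f_1,f_2$.*

*(iii) $|\alpha-\operatorname{cov}(X,U)|\le\epsilon$ and $|\beta-\operatorname{cov}(X',V)|\le\epsilon$.*

*Proof.* Split each interval of the partition for $u$ into $k$ intervals of equal probability, called cells. On a cell, take the conditional distribution function of $U$ and add to it, modulo 1, a uniform random shift. Divide $[0,1)$ into intervals of lengths $\pi_1(x|u)$, and let $m_1(u)=x$ when the shifted value falls in the interval belonging to $x$. Construct $m_2$ in the same way. All shifts are independent.

For every value of the shifts, $m_1$ has on each cell the distribution $\pi_1(\cdot|u)$ under $f_1$, and similarly for $m_2$. Hence (ii) defines a density with the stated marginals, under which $(m_1(U),m_2(V))$ has the law of $(X,X')$. The contribution of the times $t\le0$ to the output thus has its ideal law, whatever the shifts are.

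Suppose that $u_1,\dots,u_n$ lie in distinct cells, and that $v_1,\dots,v_n$ do too. As functions of the shifts, the $m_1(u_t)$ and $m_2(v_t)$ are then independent, with laws $\pi_1(\cdot|u_t)$ and $\pi_2(\cdot|v_t)$. On this set, the averaged density of $(U_t,V_t,m_1(U_t),m_2(V_t))_{t=1}^n$ is therefore the product of the densities (12). The complement has probability at most $n^2/k$.

Finally, $|\alpha-\operatorname{cov}(X,U)|\le2\max|X|\cdot E|U-E\{U\mid\text{cell}\}|$, which tends to zero as $k\to\infty$. The same holds for $\beta$. □

We call $(\nu_+,\nu_-)$ an *$(A,\delta)$-pair* if $\nu_\pm$ are probability distributions on a common finite subset of $[-A,A]$ and $e^{-\delta}\le\nu_+/\nu_-\le e^\delta$. Given $\tau>0$, we write $\bar\nu_\pm$ for the translate of $\nu_\pm$ by $\mp\tau$.

**Lemma 5** *Let $0<\delta\le1$, $0<A\le\sigma/4$, let $K\ge2$ be an integer, and put $\tau=A\delta/(24K)$. There is an $(A,\delta)$-pair for which the Kullback–Leibler divergence between $\bar\nu_+*N(0,\sigma^2)$ and $\bar\nu_-*N(0,\sigma^2)$, in either order, is at most $2\delta^2/K!$.*

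*Proof.* Let $N$ be standard normal and let $\mathrm{He}_l(x)=E(x+\iota N)^l$ be the Hermite polynomials. Gauss quadrature [16] provides nodes $x_1,\dots,x_K\in[-2\sqrt K,2\sqrt K]$ and weights $p_j>0$ such that $\sum_j p_j\varphi(x_j)=E\varphi(N)$ for polynomials $\varphi$ of degree below $2K$. Put

$$y=\frac{\delta}{12\sqrt K},\qquad q_\pm(x)=\sum_{l<K}\frac{(\pm y)^l}{l!}\mathrm{He}_l(x).$$

For $l<K$ we have $|\mathrm{He}_l(x_j)|\le(|x_j|+\sqrt l\,)^l\le(3\sqrt K)^l$. Hence

$$|q_\pm(x_j)-1|\le e^{\delta/4}-1\le\delta/3.$$

The polynomial $q_\pm$ is the truncated Hermite expansion of $e^{\pm yx-y^2/2}$. So for $\varphi$ of degree below $K$,

$$\sum_jp_jq_\pm(x_j)\varphi(x_j)=E\{q_\pm(N)\varphi(N)\}=E\varphi(N\pm y). \tag{13}$$

Let $\nu_\pm$ put the mass $p_jq_\pm(x_j)$ at $Ax_j/(2\sqrt K)$. This is an $(A,\delta)$-pair, since $(1+\delta/3)/(1-\delta/3)\le e^\delta$.

We have $\tau=Ay/(2\sqrt K)$. By (13), $\bar\nu_+$ and $\bar\nu_-$ have zero mean and equal moments of orders below $K$. Their moments of order $l\ge K$ differ by at most

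$$\tfrac23\delta(2A)^l+\tfrac83\tau l(2A)^{l-1}\le\delta(4A)^l\le\delta\sigma^l .$$

The density of $\bar\nu_\pm*N(0,\sigma^2)$ relative to $N(0,\sigma^2)$, at the point $\sigma z$, is

$$\int e^{zx/\sigma-x^2/2\sigma^2}\,\bar\nu_\pm(dx)=\sum_{l\ge0}\frac{\mathrm{He}_l(z)}{\sigma^l\,l!}\int x^l\,\bar\nu_\pm(dx).$$

By Jensen's inequality it is at least $e^{-1/8}$. By orthogonality, the $\chi^2$ divergence is at most $e^{1/8}\delta^2\sum_{l\ge K}1/l!\le2\delta^2/K!$. It dominates the Kullback–Leibler divergence. □

**Proof of Theorem 2.** A *relay system* is one of the form

$$Y_t=b\,s_1(U_t)+s_1(U_{t-i})+m_2(V_t)+\varepsilon_t, \tag{14}$$

where $m_2$ and $\log(f/f_1f_2)$ are step functions. Here $m_1=bs_1$ and $g_i=1/b$.

Any system (14) with $|b-1|\le1/4$, $|m_2-s_2|\le1/4$ and $E\varepsilon_t^2\le1$ satisfies (2) and (3). Indeed, $\alpha=bd_1$ and $\beta\ge d_2-\frac14E|V-EV|\ge d_2/2$. If $\varepsilon_t=0$, then also $|Y_t|\le4$. Let $S_0$ be the relay system with $b=1$, $m_2=s_2$ and independent inputs.

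Take a relay system $S$ with $|b-1|\le1/4$, an $(A,\delta)$-pair with $A\le1/4$, and $0<\tau\le A$. Form two ideal systems with the inputs of $S$:

$$Y_t=(b\mp\tau)s_1(U_t)+s_1(U_{t-i})+m_2(V_t)+\zeta_t+\varepsilon_t, \tag{15}$$

where $\zeta_t$, given the inputs, has the law $\nu_{\pm s_1(U_t)}$. Their values of $g_i$ differ by at least $\tau$. Each output is that of $S$ plus $\zeta_t\mp\tau s_1(U_t)$. Given the inputs, these added terms are independent, with laws $\bar\nu_{\pm s_1(U_t)}$.

The law of $\zeta_t$ given $V_t$ is a mixture of $\nu_+$ and $\nu_-$. So the factor $\varrho$ in (12) differs from $f/f_1f_2$ by a factor between $e^{-\delta}$ and $e^\delta$. By Lemma 4, each system (15) is approximated within $1/8$ by a mixture of relay systems $S'$ with

$$|b'-b|\le A,\qquad|m_2'-m_2|\le A,\qquad|\log(f'/f)|\le\delta. \tag{16}$$

Suppose that the two ideal sample laws are within $1/4$ in total variation. Then the two mixtures are within $1/2$, and the error probabilities of any test between them sum to at least $1/2$. Hence for every estimate there is a relay system $S'$ satisfying (16) under which

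$$P\{|\hat g_i-g_i'|\ge\tau/2\}\ge1/4. \tag{17}$$

(a) Let $\varepsilon_t$ be standard normal and $\delta>0$. Use Lemma 5 with $\sigma=1$ and the least $K\ge2$ such that $K!\ge64n\delta^2$. The divergence between the ideal sample laws is at most $2n\delta^2/K!\le1/32$. By Pinsker's inequality their distance is below $1/4$. Thus (17) holds with

$$\tau=\frac{A\delta}{24K}\ge cA\delta\,\ell(n\delta^2). \tag{18}$$

Taking $S=S_0$ and $A=1/4$ gives the second term of the bound. For the first term, replace $b$ in $S_0$ by $1\pm1/(4\sqrt n)$. The divergence between these two systems is $1/8$, and their values of $g_i$ differ by at least $1/(2\sqrt n)$.

(b) Let $\varepsilon_t=0$ and $\delta>0$. Put $J=\lceil\delta^{-1}\log4n\rceil$ and $\tau=1/(8J)$. On the odd multiples of $\tau$ in $(-1/4,1/4)$, let $\nu_\pm(x)$ be proportional to $\exp(-\delta|x\mp\tau|/2\tau)$. By symmetry the two normalizing constants agree, so this is a $(1/4,\delta)$-pair.

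The laws $\bar\nu_+$ and $\bar\nu_-$ coincide except for one end atom each, of mass at most $e^{-\delta J}\le1/(4n)$. The ideal sample laws are thus within $1/4$, and (17) with $S=S_0$ proves the claim.

(c) Let $\gamma=2a/d\le1/8$. Consider the noise-free ideal system with the density

$$\tfrac14f_1(u)f_2(v)\,[\,1+\gamma(s_1(u)+s_2(v))(x+x')\,],\qquad x,x'=\pm1 .$$

Here $\pi_1=(1+\gamma s_1x)/2$ and $\pi_2=(1+\gamma s_2x')/2$, so $|\log\varrho|\le12\gamma\le\delta$. Also $\operatorname{cov}(X,U)=\gamma d_1\ge2a$ and $\operatorname{cov}(X',V)=\gamma d_2\ge2a$.

The density is symmetric in $x$ and $x'$. Interchanging $\{g_j\}$ and $\{h_j\}$ therefore leaves the sample law unchanged. Take $g_0=h_0=g_i=1$ and all other coefficients zero. Lemma 4 gives $\mathcal R_n\ge(1-2\epsilon)/2$ for every small $\epsilon$. □

**Proof of Theorem 3.** Start from $S_0$ with standard normal noise, and put $\gamma_1=\delta/8$. Given $S_{k-1}$ and $\gamma_k$, apply (16)–(18) to $S=S_{k-1}$, with both $A$ and $\delta$ replaced by $\gamma_k$. Since $\ell(n\gamma_k^2)/\ell(n)\to1$ and $\epsilon_n\to0$, we can find $n_k>n_{k-1}$ and a relay system $S_k$ under which

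$$P\{|\hat g_i-g_i|\ge2t_k\}\ge1/4\quad\text{at }n=n_k,\qquad\text{where }t_k=\epsilon_{n_k}\ell(n_k).$$

Then set $\gamma_{k+1}=\min\{\gamma_k/2,\ t_k/4,\ 1/(64n_k)\}$.

Since $\sum\gamma_k\le\delta/4$, the quantities $b$, $m_2$ and $\log(f/f_1f_2)$ stay in the allowed range and converge uniformly. Their limits define a system in $\mathcal S(\delta)$. It differs from $S_k$ by at most $2\gamma_{k+1}$ in each of the three quantities. In particular, the two values of $g_i$ differ by at most $t_k$.

The sample of size $n_k$ involves at most $2n_k$ input pairs, and the conditional means of each output differ by at most $4\gamma_{k+1}$. Hence the two sample laws are within $8n_k\gamma_{k+1}\le1/8$ in total variation. Under the limit system, the error at $n_k$ is therefore at least $t_k$ with probability at least $1/8$, for every $k$. □

## 5. Linear Subsystems of Known Orders

One may hope to escape these bounds when the dimensions of the state vectors are known. Fix stable nominal transfer functions

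$$G^0(z)=\sum_jg^0_jz^{-j}=\frac{P_1(z)}{Q_1(z)},\qquad H^0(z)=\sum_jh^0_jz^{-j}=\frac{P_2(z)}{Q_2(z)},$$

with $\sum|g_j^0|<L$ and $\sum|h_j^0|<L$. Here $P_l,Q_l$ are coprime monic polynomials of degree $k_l$. Let $\mathcal S(\delta,\rho)$ consist of the systems in $\mathcal S(\delta)$ whose transfer functions are ratios of monic polynomials of these same degrees, with coefficients within $\rho$ of the nominal ones. In this section constants may also depend on $G^0,H^0,\delta,\rho$.

**Theorem 4** *Let $\delta>0$ and $\rho>0$ be fixed and sufficiently small, and let $n\to\infty$.*

*(a) If $Q_2$ does not divide $Q_1^2$, then $\mathcal R_n(\mathcal S(\delta,\rho))=O(n^{-1/2})$.*

*(b) If $Q_2$ divides $Q_1^2$ and $g_i^0\ne h_i^0$, then $\mathcal R_n(\mathcal S(\delta,\rho))\asymp\log\log n/\log n$.*

**Remark 3** Case (a) means that the second channel has a pole which the first lacks, or a common pole whose multiplicity is more than twice that in the first. Case (b) includes two finite weighting sequences of equal length, and two first-order channels with a common pole.

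**Proof of Theorem 4.** (a) Let $J=2k_1+k_2$ and regard $g,h$ as vectors indexed by $j=0,\dots,J$. Define vectors $c^1,c^2$ by

$$c^1_j=E\{I_0(U_0-E^*U)Y_j\},\qquad c^2_j=E\{I_0(V_0-E^*V)Y_j\}.$$

By (10), their empirical versions $\hat c^1,\hat c^2$ have an error $e''_n$ with $Ee''_n\le Cn^{-1/2}$. Both vectors are linear combinations of $g$ and $h$. By (9) and its analogue for $V$, the matrix of coefficients has diagonal entries of modulus at least $a/8$ and off-diagonal entries $O(\delta)$. For small $\delta$, therefore, $g=x_1c^1+x_2c^2$ with $|x_1|,|x_2|\le C_2$.

Choose an admissible sequence $g'$ and numbers $|x_1'|,|x_2'|\le C_2$ that minimize $|g'-x_1'\hat c^1-x_2'\hat c^2|$. Then $g'$ is within $Ce''_n$ of the span of $g$ and $h$. Since $g_0'=g_0=h_0=1$, there is a number $x$ with

$$|g'-g-x(h-g)|\le Ce''_n. \tag{19}$$

Linearize the expression on the left at the nominal system, in the coefficients of the first channel and in $x$. The result is the beginning of the expansion of

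$$\frac{\dot PQ_1-P_1\dot Q}{Q_1^2}-x(H^0-G^0),\qquad\deg\dot P,\ \deg\dot Q<k_1 .$$

This function has the denominator $Q_1^2Q_2$, of degree $J$. If its coefficients of $z^0,\dots,z^{-J}$ vanish, it vanishes identically. In that case $Q_2$ divides $xQ_1^2$, so $x=0$. Coprimality then gives $\dot P=\dot Q=0$.

The linearized map is thus injective. By continuity of the Jacobian, for small $\rho$ the left side of (19) is at least $c$ times the distance between the polynomial coefficients of $g'$ and $g$. Hence $|g_i'-g_i|\le Ce''_n$.

(b) The upper bound is Theorem 1(a). For the lower bound, let $Q$ be the greatest common divisor of $Q_1$ and $Q_2$, and write $Q_1=QW_1$, $Q_2=QW_2$. The hypothesis implies that $W_2$ divides $Q_1$, so $P_1$ is invertible modulo $W_2$. Hence there are polynomials $w$ and $P_3$ with

$$P_1w+P_2W_1=W_2P_3,\qquad \deg w<\deg W_2,$$

where $w=0$ if $W_2=1$. The polynomial $P_3$ is monic of degree $k_1$. Put

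$$H_x=\frac{P_2}{Q\,(W_2+xw)},\qquad G_x=\frac{G^0+xH_x}{1+x}=\frac{(P_1+xP_3)/(1+x)}{(Q_1/W_2)(W_2+xw)} .$$

Both have the prescribed degrees, and their coefficients tend to the nominal ones as $x\to0$.

Use Lemma 5 with $\sigma=1/L$, $A=1/(4L)$ and $K$ as in the proof of Theorem 2(a). Then $\tau\asymp\ell(n)$. Let $\{h_j\}$ be the weighting sequence of $H_{2\tau}$. With independent inputs and $\zeta_t$ as in (15), consider the ideal systems

$$Y_t=\sum_j(g^0_j+\tau h_j\mp\tau h_j)\,s_1(U_{t-j})+\sum_jh_j\,[s_2(V_{t-j})+\zeta_{t-j}]+\varepsilon_t,$$

where $\varepsilon_t$ is standard normal. Their first channels are $G^0$ with $m_1=s_1$, and $G_{2\tau}$ with $m_1=(1+2\tau)s_1$. For large $n$ the values of $g_i$ differ by

$$\frac{2\tau|h_i-g_i^0|}{1+2\tau}\ge c\tau.$$

The sign enters the output only through $\sum_jh_j\bar\zeta_{t-j}$, where $\bar\zeta_t=\zeta_t\mp\tau s_1(U_t)$. Deleting the $\bar\zeta_t$ with $t\le-n$ moves $(Y_1,\dots,Y_n)$ by a vector of length at most $\sqrt n\sum_{j>n}|h_j|$. This tends to zero, because the poles stay away from the unit circle. Owing to the normal noise, the sample law changes by $o(1)$ in total variation.

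Since $|H_{2\tau}|\le L$ on the unit circle, the noise can be represented as $\varepsilon_t=\sum_jh_j\xi'_{t-j}+\varepsilon'_t$. Here the $\xi'_t$ are i.i.d. $N(0,L^{-2})$, and $\varepsilon'$ is an independent stationary Gaussian process with spectrum $1-|H_{2\tau}|^2/L^2$. After the deletion, the sign enters only through the $2n$ variables $\bar\zeta_t+\xi_t'$, $-n<t\le n$. By Lemma 5 the divergence is at most $4n\delta^2/K!\le1/16$.

For large $n$ the two ideal sample laws are therefore within $1/4$. Lemma 4 replaces them by mixtures over $\mathcal S(\delta,\rho)$, and the argument leading to (17) completes the proof. □

## 6. Concluding Remarks

For Borel nonlinearities, the independence assumed in [6, Theorem 1] can be replaced by weak dependence in the sense of (4) without losing uniform consistency. The price is a fall in the optimal rate from $n^{-1/2}$ to $\log\log n/\log n$.

The proof of Theorem 1 does not use the fact that $V$ is a scalar. It applies, with other constants, to any fixed number of channels, if $V$ denotes the vector of the remaining inputs and (4) is imposed between $U$ and this vector. Theorem 2(a) carries over by adding known channels with independent inputs, so the rate does not depend on the number of channels.

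We have not determined the best constants, nor the exact value of $\delta$ at which uniform consistency is lost.
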